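\documentclass[letterpaper, 12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rnum}{\mathbb{R}}
\newcommand{\Cnum}{\mathbb{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large Exceptional Parameters and Horizons for the\\ Complex $\alpha$-Fractional Brownian Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

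\textbf{Abstract:}
One path of a complex fractional Brownian motion $\zeta$ drives the bridges
\[ \dif Z_t=-\alpha\frac{Z_t}{T-t}\dif t+\dif\zeta_t,\quad t\in[0,T), \]
for all parameters $\alpha$ and horizons $T$. We ask for which of them the least squares estimator of $\alpha$ fails. When $\RE\alpha<\frac12<H$, it fails exactly at the zeros of the Gaussian analytic function $\omega_T(\alpha)=\int_0^T(T-u)^{-\alpha}\dif\zeta_u$. We study these zeros for all $H\in(0,1)$. Almost surely, they have the same explicit positive density in vertical strips at every horizon. A prescribed finite or infinite sequence $(\alpha_j)$ consists of zeros at a common horizon if $\sigma=2\sum_j(H-\RE\alpha_j)<1$, and such horizons form a set of Hausdorff dimension $1-\sigma$. There is no such horizon if $\sigma>1$, or if $\sigma=1$ and the sequence is finite. For infinite sequences with $\sigma=1$, both outcomes occur. In particular, the estimator is consistent at all horizons simultaneously if and only if $\RE\alpha\le H-\frac12$.

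\vskip 4mm

\section{Introduction}

A strong consistency theorem discards a null set of noise paths, and this set may depend on the model. When one noise drives a continuum of models, it is natural to ask whether a single null set serves for all of them. We answer this question for the complex $\alpha$-fractional Brownian bridge.

Let $\zeta=(B^1+\mi B^2)/\sqrt2$, where $B^1,B^2$ are independent fractional Brownian motions (fBm) on $[0,\infty)$ with Hurst parameter $H$. The bridge with parameter $\alpha\in\Cnum$ and horizon $T>0$ is the solution
\begin{equation}\label{bridge}
Z_t=(T-t)^\alpha\int_0^t(T-u)^{-\alpha}\dif\zeta_u,\qquad 0\le t<T,
\end{equation}
of the equation $\dif Z_t=-\alpha Z_t(T-t)^{-1}\dif t+\dif\zeta_t$, $Z_0=0$. For $H>\frac12$, the least squares estimator (LSE) of $\alpha$ is defined with a Young integral by
\begin{equation}\label{lse}
\hat\alpha_t=-\frac1{D_t}\int_0^t\frac{\overline{Z}_u}{T-u}\dif Z_u,\qquad D_t=\int_0^t\frac{|Z_u|^2}{(T-u)^2}\dif u .
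\end{equation}
Es-Sebaiy and Nourdin \cite{EN} studied this estimator for the real bridge. Chen, Fang, Li and Zhou \cite{CFLZ} introduced the complex model and proved that $\hat\alpha_t\to\alpha$ almost surely as $t\uparrow T$, for each fixed $T$ and each fixed $\alpha$ with $0<\RE\alpha\le\frac12$. Their argument divides by the terminal value
\[
\omega_T(\alpha)=\int_0^T(T-u)^{-\alpha}\dif\zeta_u,\qquad \RE\alpha<H,
\]
which is almost surely nonzero for fixed $(T,\alpha)$. However, $\omega_T$ is a holomorphic function of $\alpha$, and it has zeros. Our first result shows that they are exactly the points where the estimator fails.

\begin{theorem}\label{thm1}
Let $H\in(\frac12,1)$. Almost surely, the following holds for all $T>0$ and all $\alpha$ with $\RE\alpha<\frac12$. If $\omega_T(\alpha)\ne0$, then $\hat\alpha_t\to\alpha$ as $t\uparrow T$. If $\omega_T(\alpha)=0$, then $\RE\hat\alpha_t\to\frac12$.
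\end{theorem}

We call a zero of $\omega_T$ an \emph{exceptional parameter} at the horizon $T$. The notion makes sense for all $H\in(0,1)$ and $\RE\alpha<H$: by \eqref{expansion} below, it says that $|Z_t|$ is of smaller order than $(T-t)^{\RE\alpha}$. Our second result shows that no choice of horizon, even one depending on the whole path, changes the density of exceptional parameters. Let $N_T(\lambda_1,\lambda_2;L)$ be the number of zeros of $\omega_T$, counted with multiplicity, with $\lambda_1<\RE\alpha<\lambda_2$ and $|\IM\alpha|\le L$.

\begin{theorem}\label{thm2}
Let $H\in(0,1)$. Almost surely, for all $T>0$ and all $\lambda_1<\lambda_2<H$,
\[
\lim_{L\to\infty}\frac{N_T(\lambda_1,\lambda_2;L)}{L}=\frac1{2\pi}\Big(\frac1{H-\lambda_2}-\frac1{H-\lambda_1}\Big).
\]
\end{theorem}

Thus, for $H>\frac12$, the LSE fails at every horizon for infinitely many parameters in the strip $0<\RE\alpha<\frac12$. Their number up to height $L$ is asymptotic to $L/(2\pi H(2H-1))$.

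The positions of the zeros are far less stable than their number. Let $A=(\alpha_1,\alpha_2,\dots)$ be a nonempty deterministic sequence, finite or infinite, with $\RE\alpha_j<H$. Define the set of \emph{exceptional horizons} of $A$ and the weight of $A$ by
\[
\TT(A)=\{T>0:\ \omega_T(\alpha_j)=0\text{ for all }j\},\qquad \sigma(A)=2\sum_j(H-\RE\alpha_j).
\]
A point that occurs $k$ times in $A$ is required to be a zero of order at least $k$. The following theorem is the main result of the paper.

\begin{theorem}\label{thm3}
Let $H\in(0,1)$.
\begin{itemize}
\item[(i)] If $\sigma(A)<1$, then almost surely $\TT(A)$ has Hausdorff dimension $1-\sigma(A)$. It meets $[1,2]$ with probability at least $c\,(1-\sigma(A))$, where $c>0$ depends only on $H$.
\item[(ii)] If $\sigma(A)>1$, or if $\sigma(A)=1$ and $A$ is finite, then almost surely $\TT(A)=\emptyset$.
\item[(iii)] There are infinite sequences $A$ and $A'$ with $\RE\alpha_j=\RE\alpha_j'$ for all $j$ and $\sigma(A)=\sigma(A')=1$, such that almost surely $\TT(A)=\emptyset$ and $\TT(A')\ne\emptyset$.
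\end{itemize}
\end{theorem}

Combining Theorems~\ref{thm1} and~\ref{thm3} gives a new threshold for the estimator.

\begin{corollary}
Let $H\in(\frac12,1)$ and fix $\alpha$ with $\RE\alpha<\frac12$. If $\RE\alpha\le H-\frac12$, then almost surely the LSE converges to $\alpha$ at every horizon. Otherwise, it almost surely fails to do so on a set of horizons of dimension $1-2(H-\RE\alpha)$. Fixed distinct parameters $\alpha_1,\dots,\alpha_n$ with real parts below $\frac12$ have a common horizon of failure if and only if $\sum_j(H-\RE\alpha_j)<\frac12$.
\end{corollary}

We now compare these results with earlier work. For $H=\frac12$ and fixed $T$, the zeros of $\omega_T$ are a conformal image of the determinantal process of Peres and Vir\'ag \cite{PV} (see Remark~\ref{rem}). In that case the function is stationary under vertical shifts, and the almost sure density of its zeros is covered by Feldheim \cite{Fel}. Theorem~\ref{thm2} treats a nonstationary function and holds for all horizons at once.

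For a single parameter, Theorem~\ref{thm3} has the form expected for the level set of a planar Gaussian process of index $H-\RE\alpha$. Hitting problems for Gaussian fields with values in a fixed $\Rnum^d$ have a large literature; see \cite{BLX}, and \cite{MX} for operator self-similar fields. The critical dimension is treated by Talagrand \cite{Tal}, by Dalang, Mueller and Xiao \cite{DMX}, and recently by Hakiki, Lee and Xiao \cite{HLX}. In our problem the coordinates $T\mapsto\omega_T(\alpha_j)$ have different regularities, are all functions of one path, and may be infinite in number. The key point is a two-point estimate that depends on $A$ only through $\sigma(A)$ (Proposition~\ref{det}). As far as we know, parts (i) and (iii) for infinite sequences are new even for planar Brownian motion, where they produce times at which infinitely many prescribed Riemann--Liouville integrals and derivatives of the path vanish together. Part (iii) shows that no criterion in terms of the real parts can decide the infinite critical case, and we do not classify that case further.

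Section 2 gives a Brownian representation of $\omega_T$ and the two-point estimate. Theorems~\ref{thm1}, \ref{thm2} and \ref{thm3} are proved in Sections 3, 4 and 5. Two technical lemmas are deferred to the Appendix. The letters $C$ and $c$ stand for positive constants, which may be random in pathwise estimates. All Gaussian variables are centered and circularly symmetric, and $\Cov X=\E[XX^*]$.

\section{Preliminary}

\subsection{Pathwise definition of the bridges}

We work on the almost sure event that $\zeta$ is locally $\gamma$-H\"older continuous for all $\gamma<H$ and vanishes identically on no interval $[0,t]$. Integration by parts defines \eqref{bridge} for all $(T,\alpha)$ at once:
\[
\int_0^t(T-u)^{-\alpha}\dif\zeta_u=\frac{\zeta_t-\zeta_T}{(T-t)^{\alpha}}+\frac{\zeta_T}{T^{\alpha}}+\alpha\int_0^t\frac{\zeta_T-\zeta_u}{(T-u)^{\alpha+1}}\dif u .
\]
For $\RE\alpha<H$, the limit as $t\uparrow T$ is
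\begin{equation}\label{omega}
\omega_T(\alpha)=T^{-\alpha}\Big[\zeta_T+\alpha\int_0^1v^{-\alpha-1}\big(\zeta_T-\zeta_{T(1-v)}\big)\dif v\Big].
\end{equation}
This function is jointly continuous and holomorphic in $\alpha$. The same formulas give
\begin{equation}\label{expansion}
Z_t=(T-t)^\alpha\omega_T(\alpha)+O\big((T-t)^\gamma\big),\qquad \max(\RE\alpha,0)<\gamma<H.
\end{equation}
Replacing $\zeta_t$ by $r^{-H}\zeta_{rt}$ replaces $\omega_T(\alpha)$ by $r^{\alpha-H}\omega_{rT}(\alpha)$. Hence an almost sure statement about the zeros for horizons in one interval extends to all horizons.

\subsection{A Brownian representation}

Put $z=H-\alpha$ and $c_H^2=\Gamma(1+2H)\sin\pi H$. The field
\[
R_T(z)=\frac{\Gamma(z+\frac12)}{c_H\,\Gamma(z+1-H)}\,\omega_T(H-z),\qquad \RE z>0,
\]
has the same zeros as $\omega_T(H-z)$, with the same multiplicities. Define
\[
q(\xi)=\frac{\cos^2\pi H}{\sinh^2\pi\xi+\sin^2\pi H},\qquad \kappa=\frac1{2\pi}\int_\Rnum q(\xi)\dif\xi .
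\]
Let $W$ be a complex Brownian motion with $\E|W_1|^2=1$. Let $U$ be an independent stationary complex Gaussian process with spectral density $q/2\pi$, and put $V_u=u^{-1/2}U_{\log u}$. Since $q$ decays exponentially, $V$ is smooth on $(0,\infty)$. It is integrable at $0$ because $\E|V_u|^2=\kappa/u$. For $g\in L^2(0,\infty)$ with $\int|g(u)|u^{-1/2}\dif u<\infty$, set
\[
Y(g)=\int_0^\infty g\,\dif W+\int_0^\infty g(u)V_u\dif u,\qquad \hat g(\xi)=\int_0^\infty g(u)u^{-1/2+\mi\xi}\dif u .
\]
By Plancherel's theorem,
\begin{equation}\label{covY}
\E|Y(g)|^2=\frac1{2\pi}\int_\Rnum|\hat g|^2(1+q)\dif\xi,\qquad \|g\|_2^2\le\E|Y(g)|^2\le\frac{\|g\|_2^2}{\sin^2\pi H}.
\end{equation}

\begin{lemma}\label{rep}
The fields $R_T(z)$ and $Y\big((T-\cdot)_+^{z-1/2}\big)$, indexed by $T>0$ and $\RE z>0$, have the same law.
\end{lemma}

\begin{proof}
The spectral density of the stationary process $e^{-Hs}\zeta_{e^s}$ is known (see \cite{NP}). It yields the representation
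\[
\zeta_t=c_H\int_\Rnum t^{H+\mi\xi}\,\frac{\Gamma(1-H+\mi\xi)}{(H+\mi\xi)\Gamma(\frac12+\mi\xi)}\,\widehat W(\dif\xi),
\]
where $\widehat W$ is a complex white noise with control measure $\dif\xi/2\pi$. The integral in \eqref{omega} converges absolutely in $L^2(\Omega)$, so \eqref{omega} may be applied under the integral sign. With $\alpha=H-z$, it sends the function $t^{H+\mi\xi}$ to
\[
T^{z+\mi\xi}\,\frac{\Gamma(z+1-H)\Gamma(1+H+\mi\xi)}{\Gamma(1+z+\mi\xi)} .
\]
For $g=(T-\cdot)_+^{z-1/2}$ we have $\hat g(\xi)=T^{z+\mi\xi}\Gamma(z+\frac12)\Gamma(\frac12+\mi\xi)/\Gamma(1+z+\mi\xi)$. Therefore
\[
R_T(z)=\int_\Rnum\hat g(\xi)\,\frac{\Gamma(H+\mi\xi)\Gamma(1-H+\mi\xi)}{\Gamma(\frac12+\mi\xi)^2}\,\widehat W(\dif\xi).
\]
By the reflection formula, the last quotient has squared modulus $\cosh^2\pi\xi/(\sinh^2\pi\xi+\sin^2\pi H)=1+q(\xi)$. The covariances thus agree with \eqref{covY}.
\end{proof}

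Theorems~\ref{thm2} and~\ref{thm3} depend only on the law of the continuous field $R$, so we may use either description of it.

\begin{remark}\label{rem}
The function $q$ is unchanged by $H\mapsto1-H$. Hence the random set $\{(T,z):\omega_T(H-z)=0\}$ has the same law for $H$ and $1-H$. This reflects the known transformation between these two fBms (see \cite{Jost}, \cite{Pic}). For $H=\frac12$ we have $q=0$, and the covariance of $R_1$ is the Szeg\H{o} kernel $1/(z+\bar w)$ of the half-plane. Its zeros then form the determinantal process of \cite{PV}.
\end{remark}

\subsection{Results regarding M\"untz spaces}

Let $A=(\alpha_1,\dots,\alpha_n)$ be finite, and write $z_j=H-\alpha_j$ and $\sigma=\sigma(A)$. Apply the Gram--Schmidt procedure in $L^2(0,1)$ to the functions
\[
x^{z_j-1/2}(\log x)^{k_j},\qquad k_j=\#\{i<j:z_i=z_j\}.
\]
Let $f=(f_1,\dots,f_n)^\top$ be the result, extended to $(0,\infty)$ by the same formulas and by zero to $(-\infty,0]$. The span of $f_1,\dots,f_j$ is invariant under dilations for each $j$. Hence
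\[
r^{1/2}f(rx)=B_rf(x),\qquad B_r=r^{\Lambda},
\]
for a triangular matrix $\Lambda$ with diagonal $z_1,\dots,z_n$. It follows that
\begin{equation}\label{gram}
\int_0^rf(x)f(x)^*\dif x=B_rB_r^*,\qquad |\det B_r|^2=r^\sigma .
\end{equation}
Define the $\Cnum^n$-valued process $X_T=Y(f(T-\cdot))$. It is an invertible linear transform of the vector $(\partial_z^{k_j}R_T(z_j))_{j\le n}$. Thus it has a continuous version, and
\[
\TT(A)=\{T>0:X_T=0\}.
\]
The process attached to an initial segment of $A$ consists of the first coordinates of $X$.

The $f_j$ are orthonormal M\"untz--Legendre polynomials, for which we refer to \cite{BEZ}. We need the following bound on their sum of squares.

\begin{lemma}\label{christ}
For $0<x\le1$, we have $|f(x)|^2\le\sigma/x$.
\end{lemma}

\begin{proof}
Let $K(r)=\int_0^rff^*\dif x$. Differentiating $\log\det K(r)=\sigma\log r$ gives $f(r)^*K(r)^{-1}f(r)=\sigma/r$. For $r\le1$ we have $K(r)\le K(1)=I$, so $K(r)^{-1}\ge I$.
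\end{proof}

Let $\Delta_A(S,T)$ be the Gram determinant in $L^2(0,\infty)$ of the $2n$ functions $f_j(S-\cdot)$ and $f_j(T-\cdot)$. The second estimate below is a form of local nondeterminism in the sense of Berman \cite{Ber}. Neither estimate involves $n$.

\begin{proposition}\label{det}
For $0<S<T$,
\begin{gather}
T^\sigma\le\det\Cov X_T\le e^{\pi^2\kappa\sigma}T^\sigma,\label{onept}\\
\det\Cov(X_S,X_T)\ge\Delta_A(S,T)\ge S^\sigma(T-S)^\sigma.\label{twopt}
\end{gather}
\end{proposition}

\begin{proof}
By scaling, $\Cov X_T=B_T(\Cov X_1)B_T^*$. Moreover $\Cov X_1=I+Q$, where $Q$ is the covariance of $\int_0^1f(1-u)V_u\dif u$. Minkowski's inequality and Lemma~\ref{christ} give
\[
\tr Q\le\Big(\int_0^1\sqrt{\frac{\sigma}{1-u}}\sqrt{\frac\kappa u}\,\dif u\Big)^2=\pi^2\kappa\sigma .
\]
Since $1\le\det(I+Q)\le e^{\tr Q}$, we obtain \eqref{onept}.

The first inequality in \eqref{twopt} follows from \eqref{covY}. For the second, subtract from each $f_j(T-\cdot)$ its projection on the span of $f_1(S-\cdot),\dots,f_n(S-\cdot)$. By \eqref{gram}, $\Delta_A(S,T)$ equals $S^\sigma$ times the Gram determinant of the residuals. The projections vanish on $(S,T)$, so the Gram matrix of the residuals dominates $\int_0^{T-S}ff^*\dif x$. The determinant of this matrix is $(T-S)^\sigma$.
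\end{proof}

\section{The pathwise consistency of the LSE}

{\bf Proof of Theorem~\ref{thm1}: }
Fix a path as in Section 2.1, a horizon $T$, and a parameter with $\lambda=\RE\alpha<\frac12$. Choose $\gamma\in(\frac12,H)$.

Suppose first that $\omega_T(\alpha)\ne0$. By \eqref{expansion},
\[
D_t\sim\frac{|\omega_T(\alpha)|^2}{1-2\lambda}(T-t)^{2\lambda-1}.
\]
We have $\hat\alpha_t-\alpha=-D_t^{-1}\int_0^tg\,\dif\zeta$, where $g_u=\overline Z_u/(T-u)$. Consider a block $\{r/2\le T-u\le r\}$ with $r=2^{-k}T$. On this block $|Z_u|\le Cr^\lambda$, and the equation for $Z$ gives
\[
|Z_u-Z_v|\le Cr^{\lambda-1}|u-v|+C|u-v|^\gamma\le Cr^{\lambda-\gamma}|u-v|^\gamma .
\]
Hence $|g|\le Cr^{\lambda-1}$ on the block, and the $\gamma$-H\"older seminorm of $g$ there is at most $Cr^{\lambda-1-\gamma}$. By Young's inequality, the integral of $g\,\dif\zeta$ over any subinterval of the block has modulus at most $Cr^{\lambda+\gamma-1}$. Choose $\beta$ with $2\lambda-1<\beta<\min(0,\lambda+\gamma-1)$. Summing over the blocks with $r\ge T-t$, we find that $\int_0^tg\,\dif\zeta=O((T-t)^\beta)=o(D_t)$.

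Suppose now that $\omega_T(\alpha)=0$. As in the real case \cite{EN}, the chain rule for $|Z_u|^2/(T-u)$ gives
\[
\RE\hat\alpha_t=\frac12-\frac{|Z_t|^2}{2(T-t)D_t}.
\]
By \eqref{expansion}, $|Z_t|^2/(T-t)=O((T-t)^{2\gamma-1})\to0$. The function $D_t$ is nondecreasing. It is positive, since $Z\equiv0$ on $[0,t]$ would force $\zeta\equiv0$ there. Thus $\RE\hat\alpha_t\to\frac12$.
\hfill$\Box$

\section{The number of exceptional parameters}

In this section $z=x+\mi y$, the measure $m$ is planar Lebesgue measure, and $F_T(z)=T^{-z}R_T(z)$. The law of $F_T$ does not depend on $T$. We count zeros through the Laplacian of $\log|F_T|$. The difficulty is that $F_T$ can be very small at exceptional horizons, so the logarithm has to be truncated.

\medskip
{\bf Proof of Theorem~\ref{thm2}: }
It suffices to consider $T\in[1,2]$. Fix $0<a<b$ and a real function $\chi\in C_c^\infty(a,b)$. For integers $L\ge2$, let $\theta_L:\Rnum\to[0,1]$ be smooth, equal to one on $[-L,L]$, and supported in $(-L-1,L+1)$, with $\theta_L''$ bounded uniformly in $L$. We will show that almost surely, uniformly in $T\in[1,2]$,
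\begin{equation}\label{smooth}
\sum_{z:\,F_T(z)=0}\chi(x)\theta_L(y)=\frac L{2\pi}\int\frac{\chi(x)}{x^2}\dif x+o(L).
\end{equation}
The theorem follows by approximating the indicator of $(H-\lambda_2,H-\lambda_1)$ from above and below by functions $\chi$ from a countable family. Put
\[
Q=[a,b]\times[-1,1],\quad Q'=(a/2,2b)\times(-2,2),\quad \Pi_L=\bigcup_{|k|\le L}(Q+\mi k).
\]

\emph{Step 1: A net of horizons.} Choose $0<\rho<\gamma<H$ with $\gamma-\rho>H-a/2$. For $S,T\in[1,2]$ and $0<v<1$,
\[
|\zeta_T-\zeta_{T(1-v)}-\zeta_S+\zeta_{S(1-v)}|\le C\min(v,|T-S|)^\gamma\le Cv^{\gamma-\rho}|T-S|^\rho .
\]
The quotient of Gamma functions in the definition of $R_T$ is $O(L)$ on $\bigcup_{|k|\le L}(Q'+\mi k)$, by Stirling's formula. On this set, \eqref{omega} therefore gives
\begin{equation}\label{poly}
|F_T|\le CL^2,\qquad |F_T-F_S|\le CL^2|T-S|^\rho .
\end{equation}
Let $\mathcal N_L\subset[1,2]$ be a deterministic net of mesh $L^{-4/\rho}$ with $O(L^{4/\rho})$ points. For large $L$, each $F_T$ is within $1/L$ of some $F_S$ with $S\in\mathcal N_L$, uniformly on $\Pi_L$.

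\emph{Step 2: A square integral.} Fix distinct points $w_1,\dots,w_n\in Q$, with $2n>2+4/\rho$. By \eqref{covY}, the covariance of $(F_S(w_j+\mi k))_{j\le n}$ dominates the positive definite matrix $(1/(w_j+\bar w_l))_{j,l}$, for all $S$ and $k$. Hence
\[
P\Big(\max_j|F_S(w_j+\mi k)|\le2/L\text{ for some }S\in\mathcal N_L,\ |k|\le L\Big)\le CL^{1+4/\rho-2n}.
\]
This is summable in $L$. By the Borel--Cantelli lemma and Step 1, for large $L$ we have $\max_{Q+\mi k}|F_T|\ge1/L$ for all $T\in[1,2]$ and $|k|\le L$. By \eqref{poly}, Lemma~\ref{subh} applies to each of these rectangles with $M=L^3$. We obtain
\begin{equation}\label{logsq}
\sup_{T\in[1,2]}\int_{\Pi_L}(\log|F_T|)^2\dif m\le CL\log^2L .
\end{equation}

\emph{Step 3: Concentration.} For $h\in L^2(0,1)$, Plancherel's theorem gives
\[
\int_{\Pi_L}\Big|\int_0^1v^{z-1/2}h(v)\dif v\Big|^2\dif m(z)\le2\pi(b-a)\|h\|_2^2 .
\]
By duality and \eqref{covY}, the covariance operator of $F_T$ in $L^2(\Pi_L)$ is bounded uniformly in $L$. Let $\psi_L:\Pi_L\to\Rnum$ be uniformly bounded and let $g_L:\Cnum\to\Rnum$ be $L^{1/8}$-Lipschitz, both deterministic. The functional $\Phi_L(F)=\int_{\Pi_L}\psi_L\,g_L(F)\dif m$ is $CL^{5/8}$-Lipschitz on $L^2(\Pi_L)$. The Gaussian concentration inequality yields
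\[
P\big(|\Phi_L(F_S)-\E\Phi_L(F_1)|>L^{3/4}\big)\le2\exp(-cL^{1/4}).
\]
Take a union bound over $S\in\mathcal N_L$. Passing from the net to a general $T$ changes $\Phi_L$ by $O(L^{1/8})$. Thus almost surely
\begin{equation}\label{conc}
\sup_{T\in[1,2]}|\Phi_L(F_T)-\E\Phi_L(F_1)|=O(L^{3/4}).
\end{equation}

\emph{Step 4: Conclusion.} By Lemma~\ref{rep}, the variance of $F_T(z)$ is
\[
s(z)=\frac1{2x}+\E\Big|\int_0^1(1-u)^{z-1/2}V_u\dif u\Big|^2 .
\]
It is bounded away from $0$ and $\infty$ for $x\in[a,b]$. The Riemann--Lebesgue lemma and dominated convergence show that $s(x+\mi y)\to1/(2x)$ as $|y|\to\infty$.

Put $\eta=L^{-1/8}$. We first use \eqref{conc} with $\psi_L=1$ and $g_L(w)=\max(2-|w|/\eta,0)$. Since $\E g_L(F_1(z))\le C\eta^2$, the set $\{|F_T|<\eta\}\cap\Pi_L$ has area $O(L^{3/4})$, uniformly in $T$. By \eqref{logsq} and the Cauchy--Schwarz inequality,
\begin{equation}\label{trunc}
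\int_{\Pi_L}\big|\log\max(|F_T|,\eta)-\log|F_T|\big|\dif m=O(L^{7/8}\log L).
\end{equation}
Next we use \eqref{conc} with $\psi_L=\chi''\theta_L+\chi\theta_L''$ and $g_L(w)=\log\max(|w|,\eta)$. Here $\E g_L(F_1(z))=\frac12\log s(z)+c_0+o(1)$ uniformly on $\Pi_L$, for a numerical constant $c_0$, and $\int\psi_L\dif m=0$. Together with \eqref{trunc}, this gives, uniformly in $T$,
\begin{align*}
\int\psi_L\log|F_T|\dif m&=\frac12\int\psi_L\log s\,\dif m+o(L)\\
&=-L\int\chi''(x)\log(2x)\dif x+o(L)=L\int\frac{\chi(x)}{x^2}\dif x+o(L).
\end{align*}
The function $\psi_L$ is the Laplacian of $\chi\theta_L$. By Green's formula, the left side is $2\pi$ times the sum in \eqref{smooth}.
\hfill$\Box$

\section{The exceptional horizons}

We first prove a criterion for the existence of exceptional horizons, and then two results in the opposite direction for finite sequences. Let $A_n$ consist of the first $n$ terms of $A$, with $A_n=A$ if $A$ has fewer terms. For $0\le\beta<1$, put
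\[
I_\beta(A_n)=\int_1^2\!\!\int_1^2\frac{\dif S\,\dif T}{|T-S|^\beta\,\Delta_{A_n}(S,T)} .
\]

\begin{proposition}\label{lower}
Suppose that $\sigma(A)\le1$ and $K=\sup_nI_\beta(A_n)<\infty$. Then $\TT(A)$ meets $[1,2]$ with probability at least $c/K$, where $c>0$ depends only on $H$. Almost surely, $\TT(A)$ is nonempty and has dimension at least $\beta$.
\end{proposition}

\begin{proof}
Let $X^{(n)}$ be the process attached to $A_n$, with values in $\Cnum^d$. Define a random measure on $[1,2]$ by
\[
\mu_n(\dif T)=\frac{\pi^d\,\mathbf 1\{|X_T^{(n)}|\le\varepsilon_n\}}{\vol\{w\in\Cnum^d:|w|\le\varepsilon_n\}}\,\dif T .
\]
The density of $X^{(n)}_T$ at the origin is $\pi^{-d}/\det\Cov X_T^{(n)}$. By \eqref{onept} and Fatou's lemma, we can choose $\varepsilon_n\le1/n$ so small that $\E\mu_n([1,2])\ge c_1:=e^{-\pi^2\kappa}/4$.

By \eqref{twopt}, the joint density of $(X^{(n)}_S,X^{(n)}_T)$ is everywhere at most $\pi^{-2d}/\Delta_{A_n}(S,T)$. Hence the energy $\mathcal E_n=\iint|T-S|^{-\beta}\mu_n(\dif S)\mu_n(\dif T)$ satisfies $\E\mathcal E_n\le K$. Also $\mu_n([1,2])^2\le\mathcal E_n$. Put $p=c_1^2/(8K)$. The Paley--Zygmund and Markov inequalities give
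\[
P\big(\mu_n([1,2])\ge c_1/2,\ \mathcal E_n\le K/p\big)\ge2p-p=p .
\]
With probability at least $p$, these events occur for infinitely many $n$. A subsequence of the measures then converges weakly to a nonzero measure $\mu$ of finite $\beta$-energy. For $n\ge j$, we have $|X^{(j)}|\le|X^{(n)}|\le1/n$ on the support of $\mu_n$. By continuity, $\mu$ is carried by $\bigcap_j\TT(A_j)=\TT(A)$. This set is therefore nonempty, and its dimension is at least $\beta$ by the energy method.

The event that $\TT(A)$ is nonempty and has dimension at least $\beta$ is invariant under the scalings of $\zeta$. The Gaussian process $e^{-Hs}\zeta_{e^s}$ has a spectral density, so it is ergodic. Thus the event has probability one.
\end{proof}

For a finite sequence, $S\in[1,2]$ and $0<h\le\frac14$, define the normalized oscillation
\begin{equation}\label{osc}
\Theta(S,h)=\sup_{|T-S|\le h}|B_h^{-1}(X_T-X_S)| .
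\end{equation}

\begin{proposition}\label{upper}
Let $A$ be finite. Almost surely, $\TT(A)$ is empty if $\sigma>1$, and has dimension at most $1-\sigma$ if $\sigma\le1$.
\end{proposition}

\begin{proof}
Assume first that $\RE z_j<1$ for all $j\le n$. If $\TT(A)$ meets $[S,S+h]$, then $|B_h^{-1}X_S|\le\Theta(S,h)$. The density of $X_S$ is bounded by \eqref{onept}, and the moments of $\Theta(S,h)$ are bounded by Lemma~\ref{incr}. By \eqref{gram}, for every $\varepsilon>0$ the probability of this event is at most
\[
P\big(|B_h^{-1}X_S|\le h^{-\varepsilon}\big)+P\big(\Theta(S,h)>h^{-\varepsilon}\big)\le Ch^{\sigma-2n\varepsilon}.
\]
So the expected number of dyadic subintervals of $[1,2]$ of length $h$ that meet $\TT(A)$ is $O(h^{\sigma-1-2n\varepsilon})$. Both assertions follow.

If some $\RE z_j\ge1$, we replace $A$ by the single point $\alpha_j$. For $S,T\in[\frac12,3]$ with $0<\delta=T-S\le1$, \eqref{covY} gives
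\[
\E|X_T-X_S|^2\le C\int_{-\delta}^3|f(x+\delta)-f(x)|^2\dif x\le C\delta^2\log(2/\delta)\le C\delta^{3/2}.
\]
By Kolmogorov's criterion, the preceding argument applies with the scalar $h^{3/4}$ in place of $B_h$ and with $\frac32$ in place of $\sigma$. Thus $\TT(A)$ is empty.
\end{proof}

In the critical case we follow the strategy of \cite{Tal} and \cite{DMX}: we split off a nondegenerate Gaussian vector and show that the range of the remainder has zero volume. A zero-one law replaces the quantitative small ball estimates used there.

\begin{proposition}\label{crit}
If $A$ is finite and $\sigma=1$, then almost surely $\TT(A)=\emptyset$.
\end{proposition}

\begin{proof}
All $\RE z_j$ are at most $\frac12$, so Lemma~\ref{incr} applies. The vector $G=\int_0^{1/2}f(1-u)\dif W_u$ is nondegenerate, because the $f_j$ are linearly independent analytic functions. For $T>\frac12$, the matrix
\[
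M(T)=\E[X_TG^*](\Cov G)^{-1}=\Big(\int_0^{1/2}f(T-u)f(1-u)^*\dif u\Big)(\Cov G)^{-1}
\]
is smooth in $T$, and $M(1)=I$. Choose a dyadic interval $J=[1,1+2^{-k_0}]$, $k_0\ge2$, on which $M$ is invertible. By scaling, it suffices to show that $\TT(A)$ misses $J$. The process
\[
\Psi(T)=G-M(T)^{-1}X_T,\qquad T\in J,
\]
is independent of $G$, and $\TT(A)$ meets $J$ exactly when $G\in\Psi(J)$. It is therefore enough to prove that $\vol\Psi(J)=0$ almost surely.

Let $J'\subset J$ be an interval of length $h$. For $S,T\in J'$,
\[
M(S)\big(\Psi(S)-\Psi(T)\big)=X_T-X_S+\big(M(S)M(T)^{-1}-I\big)X_T .
\]
Put $\widetilde\Theta(S,h)=\Theta(S,h)+Ch\|B_h^{-1}\|\sup_J|X|$. Then $\Psi(J')$ lies in a translate of the image under $M(S)^{-1}B_h$ of the ball of radius $\widetilde\Theta(S,h)$. The real Jacobian of $B_h$ is $|\det B_h|^2=h$. Hence
\begin{equation}\label{volume}
\vol\Psi(J')\le Ch\,\widetilde\Theta(S,h)^{2n}\qquad\text{for every }S\in J'.
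\end{equation}
By Lemma~\ref{incr}, the moments of $\widetilde\Theta(S,h)$ are bounded uniformly in $S$ and $h$. Moreover, $\liminf_k\widetilde\Theta(S,2^{-k})=0$ almost surely for each $S$.

Fix $\varepsilon>0$. Call a dyadic interval $J'\subset J$ \emph{thin} if $\vol\Psi(J')\le\varepsilon|J'|$. Let $J_k$ be the union of the dyadic subintervals of $J$ of length $2^{-k}$ that lie in no thin interval. By \eqref{volume}, each fixed point of $J$ almost surely lies in a thin interval. Dominated convergence then gives $\E|J_k|\to0$. The maximal thin intervals have disjoint interiors, so \eqref{volume} implies
\[
\vol\Psi(J)\le\varepsilon|J|+C\int_{J_k}\widetilde\Theta(S,2^{-k})^{2n}\dif S .
\]
By the Cauchy--Schwarz inequality, the last term has expectation at most $C(\E|J_k|)^{1/2}$. Letting $k\to\infty$ and then $\varepsilon\to0$ completes the proof.
\end{proof}

{\bf Proof of Theorem~\ref{thm3}: }
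We have $\TT(A)\subset\TT(A_n)$ and $\sigma(A_n)\uparrow\sigma(A)$. Thus Propositions~\ref{upper} and~\ref{crit} give (ii) and the upper bound on the dimension in (i). If $0\le\beta<1-\sigma(A)$, then \eqref{twopt} gives
\[
I_\beta(A_n)\le\int_1^2\!\!\int_1^2|T-S|^{-\beta-\sigma(A)}\dif S\,\dif T\le\frac2{1-\beta-\sigma(A)}
\]
for all $n$. Proposition~\ref{lower} now completes the proof of (i).

For (iii), we first construct $A$, with terms $\alpha_n=H-x_n+\mi n$. Suppose that $A_{n-1}$ has been chosen with $\sigma(A_{n-1})<1$, where $A_0$ is empty. Put $x^*=(1-\sigma(A_{n-1}))/2$. The random function
\[
\ell(x)=\min_{1/n\le T\le n}\Big(|\omega_T(H-x+\mi n)|+\sum_{j<n}|\omega_T(\alpha_j)|\Big),\qquad x>0,
\]
is continuous, and $\ell(x^*)>0$ almost surely by Proposition~\ref{crit}. So we can choose $x_n\in(x^*/2,x^*)$ with $P(\ell(x_n)=0)\le1/n$. Then $0<1-\sigma(A_n)<(1-\sigma(A_{n-1}))/2$, and therefore $\sigma(A)=1$. For each $n$, the set $\TT(A)$ meets $[1/n,n]$ with probability at most $1/n$. Hence it is almost surely empty.

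Next we construct $A'$, with terms $\alpha_n'=H-x_n-\mi y_n$ and $y_1=0$. Suppose that $A'_{n-1}$ has been chosen, and let $y_n=y\to\infty$. The function $e_y(v)=\sqrt{2x_n}\,v_+^{x_n+\mi y-1/2}$ has norm one in $L^2(0,1)$. It tends weakly to zero in $L^2(0,2)$ by the Riemann--Lebesgue lemma. Consequently, the new Gram--Schmidt function satisfies $f_n-e_y\to0$ in $L^2(0,2)$.

Fix $1\le S<T\le2$. The functions $e_y(S-\cdot)$ and $e_y(T-\cdot)$ have squared norms $S^{2x_n}$ and $T^{2x_n}$. They are asymptotically orthogonal to $f_j(S-\cdot)$ and $f_j(T-\cdot)$ for $j<n$. Their mutual inner product is
\[
2x_n\int_0^S\big((S-u)(T-u)\big)^{x_n-1/2}\exp\Big(\mi y\log\frac{S-u}{T-u}\Big)\dif u .
\]
This also tends to zero, since the logarithm has a nonvanishing derivative and can be taken as a new variable. It follows that
\[
\Delta_{A'_n}(S,T)\longrightarrow(ST)^{2x_n}\Delta_{A'_{n-1}}(S,T).
\]
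By \eqref{twopt}, $1/\Delta_{A'_n}\le|T-S|^{-\sigma(A_n)}$, and this bound is integrable and independent of $y$. Dominated convergence gives $\lim_{y\to\infty}I_0(A'_n)<I_0(A'_{n-1})$. We choose $y_n$ with $I_0(A'_n)\le I_0(A'_{n-1})$. Then $\sup_nI_0(A'_n)=I_0(A'_1)<\infty$, and Proposition~\ref{lower} with $\beta=0$ shows that $\TT(A')\ne\emptyset$ almost surely.
\hfill$\Box$

\section*{Appendix}

The first lemma is a standard estimate for holomorphic functions, used in Section 4. The second controls the oscillation \eqref{osc}, used in Section 5.

\begin{lemma}\label{subh}
Let $Q$ be a closed rectangle inside an open rectangle $Q'$, and let $M\ge2$. If $F$ is holomorphic on $Q'$, $|F|\le M$ on $Q'$, and $\max_Q|F|\ge1/M$, then $\int_Q(\log|F|)^2\dif m\le C\log^2M$, where $C$ depends only on $Q$ and $Q'$.
\end{lemma}

\begin{proof}
After a conformal map, we may assume that $Q'$ is the unit disc and $Q$ is a compact subset of it. The function $u=\log(M/|F|)$ is nonnegative and superharmonic. By the Riesz representation, it is a positive mixture of Green functions and Poisson kernels. Each such kernel $k$ satisfies $\|k\|_{L^2(Q)}\le C\min_Qk$. Indeed, this follows from Harnack's inequality if the pole lies outside a fixed disc $\{|w|\le r\}$, $r<1$, whose interior contains $Q$. For the other poles, $\min_Qk$ is bounded below and the logarithmic singularity is square integrable. Minkowski's inequality now gives $\|u\|_{L^2(Q)}\le C\min_Qu\le2C\log M$.
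\end{proof}

\begin{lemma}\label{incr}
Let $A$ be finite, with $\RE z_j<1$ for all $j$. Then $h\|B_h^{-1}\|\to0$ as $h\to0$, and every moment of $\Theta(S,h)$ is bounded uniformly in $S\in[1,2]$ and $h\in(0,\frac14]$. For each $S$, almost surely $\liminf_{k\to\infty}\Theta(S,2^{-k})=0$.
\end{lemma}

\begin{proof}
Since $B_r=r^\Lambda$, we have $h\|B_h^{-1}\|\to0$. Also $\|B_r\|\le Cr^\rho$ for $r\le2$, where $0<\rho<\min_j\RE z_j$. By \eqref{covY} and the definition of $B_\delta$,
\[
\E|B_\delta^{-1}(X_{T+\delta}-X_T)|^2\le C\int_\Rnum|f(x+1)-f(x)|^2\dif x .
\]
The integral is finite because $0<\RE z_j<1$. Put $\Xi_h(t)=B_h^{-1}(X_{S+ht}-X_S)$ for $|t|\le1$. Taking $\delta=h|t-t'|$ and writing $B_h^{-1}=B_{|t-t'|}B_\delta^{-1}$, we get
\[
\E|\Xi_h(t)-\Xi_h(t')|^2\le C|t-t'|^{2\rho}.
\]
Kolmogorov's criterion gives the moment bounds for $\Theta(S,h)=\sup|\Xi_h|$, and the tightness of the processes $\Xi_h$ in $C([-1,1];\Cnum^n)$.

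A subsequence of $(\Xi_{2^{-k}})$ thus converges in law to a centered Gaussian measure. Such a measure charges every open ball centered at the origin. Hence, for every $\varepsilon>0$,
\begin{equation}\label{pos}
P\Big(\liminf_k\Theta(S,2^{-k})\le\varepsilon\Big)\ge\limsup_kP\big(\Theta(S,2^{-k})<\varepsilon\big)>0 .
\end{equation}
For $0<r<\frac12$ and $|T-S|<r/2$, write
\begin{align*}
X_T={}&\int_{S-r}^Tf(T-u)\dif W_u+\int_0^{S-r}f(T-u)\dif W_u\\
&+\int_0^{S-r}f(T-u)V_u\dif u+\int_0^{T-S+r}f(x)V_{T-x}\dif x .
\end{align*}
The last three terms are continuously differentiable in $T$. They change $\Theta(S,h)$ by $O(h\|B_h^{-1}\|)$, which tends to zero. So the lower limit in \eqref{pos} depends only on the increments of $W$ in $[S-r,S+r]$, for every $r$. Blumenthal's zero-one law, applied to $(W_{S+t}-W_S,W_{S-t}-W_S)$, shows that it is almost surely constant. By \eqref{pos}, the constant is zero.
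\end{proof}

\end{document}
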